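# A Pointwise Proof of the Covariate Shift Bound for Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

In Imitation Learning, an agent is trained on a supervisor's trajectories and evaluated on its own. Laskey et al. bounded the resulting covariate shift for a supervisor with injected noise, using Total Variation Distance, Hellinger Distance and Le Cam's Inequality. We derive their theorem from one pointwise inequality, which expresses that a product of probabilities is at most one. The proof uses no distance between distributions, no coupling and no auxiliary random variables. It covers the deterministic, ε-greedy and general forms of their bound with the same constants, and it passes through a sharper bound that has no square root. That sharper bound is known, in another form, from work of Foster, Block and Misra. Our contribution is the shorter derivation.

## 1. Introduction

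In Imitation Learning (IL), an agent that makes a mistake may reach states that its supervisor never demonstrated. Its loss during execution can then be much larger than its loss during training (Ross & Bagnell, 2010). This gap is called covariate shift.

On-Policy methods such as DAgger reduce the gap by collecting labels along the agent's own trajectories (Ross et al., 2011). Laskey et al. (2017a) instead perturb the supervisor's actions. Their main result, Theorem 5.1 of that paper, bounds the shift under ε-greedy noise and motivates their algorithm, Dart. They also give versions for a noiseless supervisor (their Theorem 4.3) and for arbitrary noise (their Corollary 5.2).

We prove all three from the following observation. Multiply the agent's probability of a trajectory by the probabilities that the supervisor gives to its actions. The product contains every factor of the supervisor's probability of that trajectory, and its remaining factors are at most one. It is therefore a lower bound on the supervisor's probability, and summing this bound against the loss controls the shift.

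Sec. 3 compares this argument with earlier ones. Secs. 4 and 5 state the results. The Appendix gives complete proofs, none of which relies on a result from the cited papers.

## 2. Problem Statement

We work in the setting of Laskey et al. (2017a).

**Modeling Choices and Assumptions.** The state set $\mathcal S$ is finite, the action set $\mathcal A$ has $K\ge2$ elements, and the horizon is $T\geq 1$. All policies face the same initial distribution $p(s_0)$ and the same dynamics $p(s_{t+1}|a_t,s_t)$.

**Policies and Trajectory Distributions.** A policy with action probabilities $\pi(a|s)$ generates the trajectory $\xi=(s_0,a_0,\dots,a_{T-1},s_T)$ with probability

$$p(\xi|\pi)=\underbrace{p(s_0)\prod_{t=0}^{T-1}p(s_{t+1}|a_t,s_t)}_{D(\xi)}\;\underbrace{\prod_{t=0}^{T-1}\pi(a_t|s_t)}_{w_\pi(\xi)}. \tag{1}$$

The factor $D$ does not depend on the policy, and $0\le w_\pi\le1$.

The agent and the supervisor have intended actions $\pi_\theta(s)$ and $\pi_{\theta^*}(s)$. A *deterministic* policy always applies its intended action. An *ε-greedy* policy, with $\epsilon\in[0,1]$, applies it with probability $1-\epsilon$ and applies each other action with probability $\epsilon/(K-1)$. We write $E_\theta$, $E_{\theta^*}$ and $E_{\theta^*,\epsilon}$ for expectations over trajectories of the agent, the supervisor and the ε-greedy supervisor. We use the convention $0^0=1$.

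**Objective.** The surrogate loss counts the disagreements between intended actions:

$$J=J(\theta,\theta^*|\xi)=\sum_{t=0}^{T-1}\mathbf 1\{\pi_\theta(s_t)\ne\pi_{\theta^*}(s_t)\}\in[0,T].$$

We want to bound the difference between its expectations under the agent and under the supervisor.

## 3. Distance and Agreement Arguments

Earlier bounds on this difference follow two approaches.

### 3.1. Distance Arguments

The proof of Laskey et al. (2017a) has four steps. It bounds the difference of expectations by Total Variation Distance, and then invokes Le Cam's Inequality to pass to Hellinger Distance. It expands the squared Hellinger Distance in terms of square roots of trajectory probabilities, and finally rewrites the resulting sum as an expectation for a deterministic agent. Our proof needs none of these steps.

Laskey et al. (2017b) replace Le Cam's Inequality with Pinsker's and obtain a different bound. Hellinger Distance also underlies recent results on the sample complexity of learning from noisy supervisors (Sriraman et al., 2026; Lee et al., 2026).

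### 3.2. Agreement Arguments

Two policies behave alike until they first choose different actions. This idea appears in Ross & Bagnell (2010) and in the coupling argument of Schulman et al. (2015). It is an instance of the classical method of bounding from below the mass that two distributions share (Levin & Peres, 2017), which Lobel & Parr (2024) apply to the simulation lemma. Our proof belongs to this family.

The closest work is that of Foster et al. (2024), and it gives the shortest earlier route to the theorem that we know. In proving their Theorem 2.1, they roll out a policy $\pi$ and draw a second action sequence from $\pi'$ at the visited states. They define $\rho(\pi\|\pi')$ as the probability that the two sequences differ. They show that $\rho$ is symmetric, and that expected total rewards in $[0,R]$ differ by at most $R\rho$. The argument, which we summarize from memory, splits on the event that the sequences agree and exchanges the policies in a sum over states and both action sequences.

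Since $\rho(\pi\|\pi')=1-E_\pi w_{\pi'}$, the first inequality of Lemma 4.1 below is their bound in other notation, and we do not claim it as new. Our proof shortens their argument by removing the second action sequence, its joint distribution with the trajectory, and the split into agreement and disagreement. It also needs no separate evaluation of $\rho$, because the product in the theorem is already present in Eq. 1. The saving here is smaller than the saving over the original proof.

## 4. The Covariate Shift Bound

### 4.1. Comparing Two Policies

Let $\pi_1$ and $\pi_2$ be any two policies, possibly stochastic. Write $p_i=p(\cdot|\pi_i)$ and $w_i=w_{\pi_i}$, and let $E_i$ be expectation under $p_i$.

**Lemma 4.1** *Every function $f$ from trajectories to $[0,T]$ satisfies*

$$|E_1f-E_2f|\;\le\;T(1-E_1w_2)\;\le\;T\sqrt{1-\left(E_1\sqrt{w_2}\right)^2}.$$

[Proof in the Appendix]

Each of the three bounds of Laskey et al. follows by substitution into Lemma 4.1. The next statement is not needed for them. It shows that the first inequality cannot be improved for general $f$ when $\pi_1$ is deterministic.

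**Proposition 4.2** *If $\pi_1$ is deterministic, then*

$$\|p_1-p_2\|_{TV}:=\max_A|p_1(A)-p_2(A)|=1-E_1w_2.$$

[Proof in the Appendix]

### 4.2. The Noiseless Supervisor

Let $d_0=\mathbf 1\{J=0\}$ indicate that the intended actions agree along the whole trajectory.

**Theorem 4.3** *For a deterministic agent and a deterministic supervisor,*

$$|E_\theta J-E_{\theta^*}J|\;\le\;T(1-E_{\theta^*}d_0)\;\le\;T\sqrt{1-(E_{\theta^*}d_0)^2}.$$

[Proof in the Appendix]

The outer inequality is Theorem 4.3 of Laskey et al. (2017a). In their example, $T=100$, $E_{\theta^*}J=1$ and $E_{\theta^*}d_0=0.99$. The last expression then bounds $E_\theta J$ by about 15, while the middle expression bounds it by 2.

## 5. Noise-Injected Supervisors

### 5.1. The Main Theorem

With noise, the supervisor can follow the agent even where their intended actions differ. The indicator $d_0$ is then replaced by

$$d_\epsilon=\left(\frac{\epsilon}{K-1}\right)^{J/2}(1-\epsilon)^{(T-J)/2}.$$

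**Theorem 5.1** *For a deterministic agent and an ε-greedy supervisor,*

$$|E_\theta J-E_{\theta^*,\epsilon}J|\;\le\;T\left(1-E_\theta[d_\epsilon^2]\right)\;\le\;T\sqrt{1-(E_\theta d_\epsilon)^2}.$$

[Proof in the Appendix]

The outer inequality is the main theorem of Laskey et al. (2017a), under the hypotheses used in their proof. Their extension to other noise distributions is Lemma 4.1 with $\pi_1=\pi_\theta$, $\pi_2=\pi_{\theta^*}$ and $f=J$. It holds for stochastic agents as well.

**Corollary 5.2** *For any agent and any supervisor,*

$$|E_\theta J-E_{\theta^*}J|\;\le\;T\sqrt{1-\left(E_\theta\prod_{t=0}^{T-1}\sqrt{\pi_{\theta^*}(a_t|s_t)}\right)^2}.$$

### 5.2. Choosing the Noise Level

Dart sets $\epsilon$ to an estimate of $E_\theta J/T$. Laskey et al. (2017a) reach this value through a Taylor approximation, and Laskey et al. (2017b) justify the corresponding likelihood objective through Pinsker's Inequality. The same value follows from Theorem 5.1 by convexity.

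**Corollary 5.3** *Fix a deterministic agent and let $\mu=E_\theta J$. For all $\epsilon\in[0,1]$,*

$$|E_\theta J-E_{\theta^*,\epsilon}J|\;\le\;T\left(1-\left(\frac{\epsilon}{K-1}\right)^{\mu}(1-\epsilon)^{T-\mu}\right),$$

*and $\epsilon=\mu/T$ minimizes the right side.* [Proof in the Appendix]

This statement concerns an upper bound for a fixed agent. It does not describe how the agent changes when it is retrained.

## 6. Conclusion & Future Work

The covariate shift bounds of Laskey et al. follow from the pointwise inequality $w_2p_1\le p_2$. The square roots in those bounds enter only at the last step, where a linear bound is weakened.

The argument uses the fact that action probabilities are at most one, which holds throughout the finite setting of the original theorem. Densities on continuous action spaces can exceed one, so an extension to Gaussian noise would need a different statement.

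## 7. Appendix

### 7.1. Proof of the Main Theorem

**Proof of Lemma 4.1.** By Eq. 1, on every trajectory

$$w_2\,p_1=D\,w_1w_2\le D\,w_2=p_2. \tag{2}$$

Since $0\le f\le T$ and $w_2\le1$, it follows that

$$E_1f-E_2f\;\le\;E_1[(1-w_2)f]\;\le\;T(1-E_1w_2).$$

Replacing $f$ by $T-f$ reverses the sign of the left side, which proves the first inequality. The second follows from

$$1-E_1w_2\;\le\;1-(E_1\sqrt{w_2})^2\;\le\;\sqrt{1-(E_1\sqrt{w_2})^2},$$

because $\sqrt{w_2}$ has nonnegative variance and $x\le\sqrt x$ on $[0,1]$. ∎

**Proof of Theorem 5.1.** Let $\pi_1$ be the agent and $\pi_2$ the ε-greedy supervisor. On a trajectory of the agent, $a_t=\pi_\theta(s_t)$ for all $t$. Hence $J$ factors of $w_2$ equal $\epsilon/(K-1)$ and the other $T-J$ equal $1-\epsilon$, so $w_2=d_\epsilon^2$. Apply Lemma 4.1 with $f=J$. ∎

### 7.2. Proofs of the Remaining Statements

**Proof of Proposition 4.2.** Lemma 4.1 with $f=T\,\mathbf 1_A$ gives $|p_1(A)-p_2(A)|\le1-E_1w_2$ for every set $A$ of trajectories. Since $\pi_1$ is deterministic, $w_1$ is the indicator of a set $G$ with $p_1(G)=1$. By Eq. 1,

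$$p_2(G)=\sum_\xi D\,w_1w_2=E_1w_2,$$

so $A=G$ attains the bound. ∎

**Proof of Theorem 4.3.** Let $\pi_1$ be the supervisor and $\pi_2$ the agent. On a trajectory of the supervisor, $a_t=\pi_{\theta^*}(s_t)$ for all $t$, so $w_2=\sqrt{w_2}=d_0$. Apply Lemma 4.1 with $f=J$. ∎

**Proof of Corollary 5.3.** Put $h(\epsilon)=(\epsilon/(K-1))^\mu(1-\epsilon)^{T-\mu}$. By Theorem 5.1, it suffices to show that $E_\theta[d_\epsilon^2]\ge h(\epsilon)$ and that $\mu/T$ maximizes $h$.

If $\mu=0$ or $\mu=T$, then $J=\mu$ almost surely under the agent. Thus $E_\theta[d_\epsilon^2]=h(\epsilon)$, which is largest at $\epsilon=0$ or $\epsilon=1$, respectively.

Now let $0<\mu<T$. Then $h(0)=h(1)=0$, so the inequality holds at both endpoints. For $0<\epsilon<1$, $d_\epsilon^2$ is the exponential of an affine function of $J$, and Jensen's inequality gives $E_\theta[d_\epsilon^2]\ge h(\epsilon)$. Finally,

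$$(\log h)'(\epsilon)=\frac{\mu-T\epsilon}{\epsilon(1-\epsilon)}$$

is positive below $\mu/T$ and negative above it. ∎
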